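# The spectral radius bounds the convergence factor of positive concave mappings from both sides: sharp estimates and implications to load estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral radius $\rho$ of the asymptotic mapping of a positive concave mapping is a known lower bound on the convergence factor $c$ of its fixed point iteration. We ask how far above $\rho$ this factor can lie. For every such mapping on $\mathbb R^k_+$, we prove that $c\le\rho+(1-\rho)\alpha^{1/k}$, where $\alpha<1$ is a growth exponent of the nonlinear part of the mapping. The inequality follows from a global error bound that is optimal at every iteration. For load estimation in OFDMA networks with $k$ cells, no information other than $\rho$ and $k$ is needed. We find, for each $k$, the best constant $\kappa_k$ in the inequality $1-c\ge\kappa_k(1-\rho)$, and we show that ring networks are extremal. At a prescribed $\rho$, the slowest networks satisfy $1-c\sim(1-\rho^2)(\ln k)/k$ as $k\to\infty$.

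## I. Introduction

Power control and load estimation in wireless networks are commonly posed as fixed point problems for positive concave (PC) mappings [1]–[5]. Whether a solution exists is decided by one number, the spectral radius $\rho$ of the asymptotic mapping [4]. Since $\rho$ is available before the iteration starts, it is natural to use it also to predict the running time.

The existing theory supports this use in one direction only. The study in [6] proves that the convergence factor $c$ is at least $\rho$. Piotrowski and Cavalcante [1] prove that $c<1$; geometric convergence for concave operators also appears in [7]. In the load estimation experiment in [1], the observed factor is only slightly above $\rho$, but the results there do not say whether another network with the same $\rho$ could be arbitrarily slower. Indeed, the upper bound in [1] depends on the ratio between the fixed point and the value of the mapping at the origin, and it tends to one as the noise power vanishes.

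Other upper bounds do not settle the matter. The bound in [8] is the spectral radius of the semidifferential at the unknown fixed point. The study in [9] establishes geometric convergence for further classes of mappings, and the upper bound in terms of $\rho$ in [6] concerns convex mappings. To our knowledge, the following question has not been considered: *how much slower than $\rho^n$ can the iteration of a PC mapping be?* Our contributions are as follows.

1. For an arbitrary PC mapping with a fixed point, we bound the error after $n$ iterations in terms of $\rho$, the dimension $k$, and an exponent $\alpha$ (Proposition 1). The bound is optimal for every $n$, $\rho$, $k$, and $\alpha$ (Proposition 2).
2. For load estimation, we obtain an iteration count that can be computed beforehand (Corollary 1), and we determine the exact worst-case value of $(1-c)/(1-\rho)$ for every number of cells (Proposition 3).
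3. We determine the worst convergence factor of large networks at a prescribed $\rho$, including the leading constant (Proposition 4).

Standard facts on nonnegative matrices are collected in the Appendix. Readers mainly interested in networks can start with Sect. IV.

## II. Preliminaries

Inequalities between vectors or matrices are entrywise, and $x\ll y$ means that all inequalities are strict. We write $x[i]$ for the $i$th coordinate of $x$, and $\mathbf 1$ for the vector of ones.

**Definition 1.** A *PC mapping* is a continuous mapping $f:\mathbb R^k_+\to\operatorname{int}(\mathbb R^k_+)$ with concave coordinates. Its *asymptotic mapping* is $f_\infty(x)=\lim_{p\to\infty}f(px)/p$, and $\rho(f_\infty)$ is the largest $\lambda\ge0$ such that $f_\infty(x)=\lambda x$ for some nonzero $x\ge0$. If $f$ has a fixed point $x^\star$, the *convergence factor* of the iteration $x_{n+1}=f(x_n)$ is
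$$c(f)=\sup_{x_1\in\mathbb R^k_+}\ \limsup_{n\to\infty}\|x_{n+1}-x^\star\|^{1/n}.$$

**Fact 1** ([1]–[4], [6]). A PC mapping $f$ is monotone, and it has a fixed point if and only if $\rho(f_\infty)<1$. In this case the fixed point is unique, the iteration converges to it from every starting point, and $\rho(f_\infty)\le c(f)<1$.

**Fact 2** ([3, Proposition 2 and Lemma 2]). Let $M$ be the *lower bounding matrix* of a PC mapping $f$, that is, the matrix whose columns are the values of $f_\infty$ at the standard basis vectors. Then $f(x)\ge f(y)+M(x-y)$ whenever $x\ge y\ge0$.

It follows that the *nonlinear part* $g(x)=f(x)-Mx$ is a PC mapping. We also have $\rho(M)\le\rho(f_\infty)$. Indeed, if $t>0$ and $t\rho(f_\infty)<1$, then $tf$ has a fixed point $y\gg tMy$, so $t\rho(M)<1$.

**Remark 1.** If $f$ is differentiable at $x^\star$ with Jacobian $J$, then $c(f)=\rho(J)$. The upper bound is Ostrowski's theorem [10, Ch. 10]. For the lower bound, start at $x_1=0$. Concavity and $J\ge0$ give $x^\star-x_{n+1}\ge J^nx^\star$, and $x^\star\gg0$.

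**Example 1.** Given $0\le\rho\le c<1$, the scalar mapping $f(x)=\min\{cx+1-c,\ \rho x+2\}$ satisfies $\rho(f_\infty)=\rho$ and $c(f)=c$. Hence a general upper bound must use some information on the nonlinear part.

We measure this part with a version, restricted to one ray, of the classical notion of $\alpha$-concavity [11].

**Definition 2.** A number $\alpha\in(0,1)$ is an *exponent* of a PC mapping $f$ with fixed point $x^\star$ if
$$\forall\theta\in(0,1]\qquad g(\theta x^\star)\ge\theta^\alpha g(x^\star).\tag{1}$$

**Lemma 1.** Every PC mapping with a fixed point has an exponent. If $\alpha$ is an exponent, then
$$\forall\theta\ge1\qquad g(\theta x^\star)\le(1+\alpha(\theta-1))\,g(x^\star).\tag{2}$$

*Proof.* Since $g(0)\gg0$, there is $\alpha\in(0,1)$ with $g(0)\ge(1-\alpha)g(x^\star)$. For $\theta\in(0,1]$, concavity gives
$$g(\theta x^\star)\ge(1-\alpha+\alpha\theta)g(x^\star)\ge\theta^\alpha g(x^\star).$$
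For any exponent $\alpha$, (1) shows that the left derivative at $\theta=1$ of the concave function $\theta\mapsto g(\theta x^\star)[i]$ is at most $\alpha g(x^\star)[i]$. This implies (2). ∎

## III. Upper bounds on the convergence factor of PC mappings

We view the iteration as a linear system with matrix $M$, driven by the nonlinear part $g$. Sect. III-A bounds how long the linear system can remember its input. Sect. III-B converts this information into an error bound, and Sect. III-C shows that the bound is optimal.

Given $\rho\in[0,1)$, let $S_n$ be the number of successes in $n$ independent trials with success probability $1-\rho$.

### A. Powers and resolvents of the linear part

The first lemma is a discrete-time counterpart of the domination of phase-type distributions by Erlang distributions [12]. We prove it by a direct comparison argument.

**Lemma 2.** Let $A\in\mathbb R_+^{k\times k}$ satisfy $A\mathbf 1\le\mathbf 1$ and $\rho(A)\le\rho<1$. Then $A^n\mathbf 1\le P(S_n<k)\mathbf 1$ for every $n\ge0$.

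*Proof.* By continuity in $\rho$, we may assume that $\rho(A)<\rho$. Fact 3 provides $v\gg0$ with $Av\le\rho v$. Let $s_1<\dots<s_h$, with $h\le k$, be the distinct values of the coordinates of $v$. Define $y_a=\min\{v/s_a,\mathbf 1\}$ for $1\le a\le h$, and $y_a=0$ for $a>h$. Then $y_1=\mathbf 1$, and for $a\le h$,
$$Ay_a\le\min\{\rho v/s_a,\mathbf 1\}\le\rho y_a+(1-\rho)y_{a+1}.$$
To verify the second inequality, fix a coordinate $i$. If $v[i]\le s_a$, the right-hand side is at least $\rho v[i]/s_a$. Otherwise $a<h$ and $v[i]\ge s_{a+1}$, so the right-hand side equals one.

The inequality $Ay_a\le\rho y_a+(1-\rho)y_{a+1}$ is trivial for $a>h$. Induction on $n$ now gives
$$A^n\mathbf 1\le\sum_{a=0}^nP(S_n=a)\,y_{a+1}\le P(S_n<k)\mathbf 1.\qquad∎$$

If no coordinate interferes with itself, a stronger estimate holds for the resolvent.

**Lemma 3.** Let $A\in\mathbb R_+^{k\times k}$ have zero diagonal, and let $\rho(A)\le\rho<\eta\le1$. Then
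$$(\eta I-A)^{-1}\le\Big(\frac{1-\rho^2}{\eta^2-\rho^2}\Big)^{k/2}(I-A)^{-1}.$$

*Proof.* Let $z_1,\dots,z_k$ be the eigenvalues of $A$. For $s>\rho$, the polynomial $p(s)=\det(sI-A)=\prod_a|s-z_a|$ is positive and increasing. The eigenvalues sum to zero, so
$$\frac{p'(s)}{p(s)}=\sum_a\frac{s-\operatorname{Re}z_a}{|s-z_a|^2}\le\sum_a\frac1{s-\operatorname{Re}z_a}\le\sum_a\frac{s+\operatorname{Re}z_a}{s^2-\rho^2}=\frac{ks}{s^2-\rho^2}.$$
Integration yields $p(1)/p(\eta)\le\big((1-\rho^2)/(\eta^2-\rho^2)\big)^{k/2}$.

Every principal submatrix of $A$ has spectral radius at most $\rho$, so its characteristic polynomial is also positive and increasing for $s>\rho$. By Fact 4, $0\le\operatorname{adj}(\eta I-A)\le\operatorname{adj}(I-A)$. Division by $p(\eta)$ completes the proof. ∎

### B. A global error bound

**Proposition 1.** Let $f$ be a PC mapping on $\mathbb R^k_+$ with fixed point $x^\star$ and exponent $\alpha$. Let $\rho(M)\le\rho<1$; in particular, $\rho=\rho(f_\infty)$ is allowed. Define
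$$\omega_n=E\big[\alpha^{\lfloor S_n/k\rfloor}\big].$$
If $\lambda\ge1$ and $\lambda^{-1}x^\star\le x_1\le\lambda x^\star$, then
$$\forall n\ge0\qquad\lambda^{-\omega_n}x^\star\le x_{n+1}\le\big(1+\omega_n(\lambda-1)\big)x^\star.\tag{3}$$
Consequently,
$$c(f)\le\rho+(1-\rho)\alpha^{1/k}.\tag{4}$$
If $M$ has zero diagonal, then (3) also holds with $\omega_n=\eta^n/\alpha$, and $c(f)\le\eta$, where
$$\eta=\sqrt{\rho^2+(1-\rho^2)\alpha^{2/k}}.\tag{5}$$

*Proof.* We proceed in four parts.

*1) Random delays:* A diagonal change of variables preserves all hypotheses, so we assume that $x^\star=\mathbf 1$. Set $b=g(\mathbf 1)=\mathbf 1-M\mathbf 1\gg0$. Since $\sum_{t>n}M^{t-1}b=M^n\mathbf 1$, for each $i$ there is a random variable $T_i\in\{1,2,\dots\}$ with
$$P(T_i=t)=(M^{t-1}b)[i],\qquad P(T_i>n)=(M^n\mathbf 1)[i].$$
Unrolling $x_{n+1}=Mx_n+g(x_n)$ gives
$$x_{n+1}=M^nx_1+\sum_{t=1}^nM^{t-1}g(x_{n+1-t}).\tag{6}$$

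*2) A comparison principle:* Let $(\omega_n)_{n\ge0}$ be any nonnegative sequence with $\omega_0\ge1$. Set $W(s)=\alpha\omega_s$ for $s\ge0$ and $W(s)=1$ for $s<0$. We claim that (3) holds provided that
$$\forall n\ge1\quad\forall i\qquad E[W(n-T_i)]\le\omega_n.\tag{7}$$
The case $n=0$ is immediate. Suppose that (3) holds for all indices smaller than $n$. Monotonicity of $g$, together with (1) and (2), gives for $1\le t\le n$
$$\lambda^{-W(n-t)}b\le g(x_{n+1-t})\le\big(1+(\lambda-1)W(n-t)\big)b.$$
Substituting these bounds and those for $x_1$ into (6), we obtain
$$E\big[\lambda^{-W(n-T_i)}\big]\le x_{n+1}[i]\le1+(\lambda-1)E[W(n-T_i)].$$
Jensen's inequality and (7) prove (3) for the index $n$.

*3) The general case:* Let $\omega_n=E[\alpha^{\lfloor S_n/k\rfloor}]$, and let $T$ be the index of the trial with the $k$th success. Conditioning on $T$ shows that $\omega_n=E[W(n-T)]$. By Lemma 2, $P(T_i>s)\le P(T>s)$ for every $s$. Since $W$ is nonincreasing, (7) follows. Moreover,
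$$\omega_n\le\alpha^{-1}E[\alpha^{S_n/k}]=\alpha^{-1}\big(\rho+(1-\rho)\alpha^{1/k}\big)^n.$$
For any starting point, $x_2\gg0$ satisfies the hypothesis of (3) for some $\lambda$. This proves (4).

*4) Zero diagonal:* Let $\omega_n=\eta^n/\alpha$, so that $W(s)\le\eta^s$ for every integer $s$. Lemma 3 and $(I-M)^{-1}b=\mathbf 1$ give
$$E[W(n-T_i)]\le\eta^nE[\eta^{-T_i}]=\eta^n\big((\eta I-M)^{-1}b\big)[i]\le\eta^n/\alpha.$$
Thus (7) holds, and $c(f)\le\eta$ follows as in Part 3. ∎

### C. Optimality

Let $C_h(\beta)$ be the $h\times h$ matrix with ones on the superdiagonal, $\beta$ in position $(h,1)$, and zeros elsewhere. For $\beta\ge0$ and $\tau\in[0,1]$,
$$\rho\big(\tau I+(1-\tau)C_h(\beta)\big)=\tau+(1-\tau)\beta^{1/h}.\tag{8}$$

**Proposition 2.** Fix $k$, $\rho\in[0,1)$, and $\alpha\in(0,1)$. Consider all PC mappings on $\mathbb R^k_+$ that have exponent $\alpha$ and satisfy $\rho(f_\infty)\le\rho$.

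(i) For no $n$ can $E[\alpha^{\lfloor S_n/k\rfloor}]$ be replaced by a smaller number in either inequality of (3).

(ii) The supremum of $c(f)$ is the right-hand side of (4).

(iii) If $k$ is even, the supremum of $c(f)$ over the mappings whose matrix $M$ has zero diagonal is (5).

*Proof.* Define
$$F_{k,\rho}(x)=\rho x+(1-\rho)\big(x[2],\dots,x[k],x[1]^\alpha\big),\qquad f=(1-\epsilon)F_{k,\rho}+\epsilon\mathbf 1,$$
where $\epsilon\in(0,1)$. Then $f$ is a PC mapping with fixed point $\mathbf 1$ and exponent $\alpha$. Its asymptotic mapping is linear, and
$$M=(1-\epsilon)\big(\rho I+(1-\rho)C_k(0)\big),\qquad J=(1-\epsilon)\big(\rho I+(1-\rho)C_k(\alpha)\big).$$
Letting $\epsilon\to0$, we obtain (ii) from (8) and Remark 1.

Since $(C_k(\alpha)^a\mathbf 1)[1]=\alpha^{\lfloor a/k\rfloor}$, the binomial theorem gives
$$(J^n\mathbf 1)[1]=(1-\epsilon)^nE[\alpha^{\lfloor S_n/k\rfloor}].$$
Take $x_1=\lambda^{\pm1}\mathbf 1$ and compare derivatives at $\lambda=1$ in (3). Any admissible coefficient must be at least $(J^n\mathbf 1)[1]$, which proves (i).

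For (iii), replace $F_{k,\rho}$ by $(y,z)\mapsto(z,F_{k/2,\rho^2}(y))$, where $y,z\in\mathbb R_+^{k/2}$. The matrix $\left(\begin{smallmatrix}0&I\\A&0\end{smallmatrix}\right)$ has spectral radius $\sqrt{\rho(A)}$. Hence (8) gives $\rho(M)=(1-\epsilon)\rho$ and $\rho(J)=(1-\epsilon)\eta$. ∎

## IV. Applications

### A. Load estimation in OFDMA networks

Consider $k\ge2$ cells, where cell $i$ serves a finite nonempty set $\mathcal U_i$ of users. The *load mapping* of [5], [1, Sect. IV-B] is the PC mapping
$$f(x)[i]=\sum_{u\in\mathcal U_i}a_u\,\phi(z_u(x)),\qquad z_u(x)=\nu_u+\sum_{l\ne i}w_{u,l}\,x[l],\qquad\phi(z)=\frac1{\ln(1+1/z)}.$$
Here $a_u$ is the normalized demand of user $u$, and $1/z_u(x)$ is its signal-to-interference-plus-noise ratio (SINR). The numbers $\nu_u$ and $w_{u,l}$ are the noise and interfering powers divided by the useful received power. All of $a_u$, $\nu_u$, $w_{u,l}$ are arbitrary positive numbers.

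Since $\phi(z)/z\to1$ as $z\to\infty$, the asymptotic mapping is $x\mapsto Mx$, where $M$ has zero diagonal and $[M]_{i,l}=\sum_{u\in\mathcal U_i}a_uw_{u,l}$ for $l\ne i$.

In terms of the spectral efficiency $r=\ln(1+1/z)$, we have
$$\frac z{\phi(z)}=m(r):=\frac r{e^r-1},\qquad\frac{z\phi'(z)}{\phi(z)}=j(r):=\frac{1-e^{-r}}r.$$
We set $m(0)=j(0)=1$. Both functions decrease to zero.

**Lemma 4.** (i) The function $L$ defined on $[0,\infty)$ by $L(-\ln m(r))=\ln j(r)$ is convex, with $L(0)=0$ and $-1\le L'<0$. Hence $L$ is superadditive, $L(s)/s$ is nondecreasing, and
$$\gamma(r):=\frac{\ln j(r)}{\ln m(r)}\in(0,1]$$
is nonincreasing in $r>0$.

(ii) We have $0\le j(r)-m(r)\le(1-m(r))/4$.

*Proof.* (i) Let $\xi(r)=1/r-1/(e^r-1)$. Then $\xi'(r)=1/(4\sinh^2(r/2))-1/r^2<0$, so $\xi$ decreases from $1/2$ to $0$. Since $(\ln j)'=-\xi$ and $(-\ln m)'=1-\xi$, the derivative $L'=-\xi/(1-\xi)$ increases from $-1$ to $0$.

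(ii) The first inequality follows from $\gamma\le1$. After multiplication by $4r(e^r-1)$, the second becomes
$$r(e^r-1)+3r^2-8(\cosh r-1)\ge0.$$
The Taylor coefficients of the left-hand side are nonnegative from degree eight onward. The terms of lower degree sum to
$$\frac{r^3}{48}(24-8r+r^2)+\frac{r^5}{720}(15-2r+r^2)\ge0.\qquad∎$$

**Corollary 1.** Every load mapping with $\rho=\rho(M)<1$ has exponent $1/4$. Let $x_1=f(0)$, let $\lambda>1$ satisfy $x^\star\le\lambda f(0)$, and let $\delta>0$. Then $e^{-\delta}x^\star\le x_{n+1}\le x^\star$ whenever
$$n\ge\frac{3k}{1-\rho^2}\,\ln\frac{4\ln\lambda}{\delta}.$$

*Proof.* The function $\chi(z)=\phi(z)-z$ is positive, and Lemma 4(ii) gives $z\chi'(z)/\chi(z)=(j-m)/(1-m)\in[0,1/4]$. For $\theta\in(0,1]$, it follows that
$$\chi(z_u(\theta x))\ge\chi(\theta z_u(x))\ge\theta^{1/4}\chi(z_u(x)).$$
Since $g(x)[i]=\sum_{u\in\mathcal U_i}a_u(\chi(z_u(x))+\nu_u)$, condition (1) holds with $\alpha=1/4$.

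By Proposition 1, (3) holds with $\omega_n=4\eta^n$, where
$$\eta^2=1-(1-\rho^2)(1-16^{-1/k})\le1-\frac{15(1-\rho^2)}{16k}.$$
Thus $\omega_n\ln\lambda\le\delta$ for the stated $n$. The inequality $x_{n+1}\le x^\star$ follows from monotonicity. ∎

A valid $\lambda$ can be computed beforehand. Indeed, $\chi$ increases to $1/2$, so $x^\star\le(I-M)^{-1}\bar b$ with $\bar b[i]=\sum_{u\in\mathcal U_i}a_u(\nu_u+1/2)$.

### B. The slowest networks

To obtain sharp constants, we must keep track of the SINR of each user. A *marked graph* is a finite directed multigraph on $\{1,\dots,k\}$ without loops, in which each arc $e$ has a weight $q_e>0$ and a mark $r_e\ge0$. We require the weights leaving each vertex to sum to at most one. For a function $\psi$ of the mark, define the matrix
$$[Q_\psi]_{i,l}=\sum_{e:\,i\to l}q_e\,\psi(r_e).$$
In particular, the constant function $\psi=1$ gives a matrix $Q_1$ with $Q_1\mathbf 1\le\mathbf 1$.

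**Lemma 5.** (i) For a load mapping with a fixed point, after the change of variables that makes $x^\star=\mathbf 1$, there is a marked graph with $M=Q_m$ and $J=Q_j$.

(ii) If a marked graph satisfies $Q_1\mathbf 1=\mathbf 1$, then $(Q_m,Q_j)$ is a limit of pairs $(M,J)$ of load mappings with fixed point $\mathbf 1$.

*Proof.* (i) The change of variables only rescales $a_u$ and $w_{u,l}$. Write $z_u=z_u(\mathbf 1)$. For each $u\in\mathcal U_i$ and $l\ne i$, introduce an arc $i\to l$ with weight $a_u\phi(z_u)w_{u,l}/z_u$ and mark $\ln(1+1/z_u)$. The weights leaving $i$ sum to at most $f(\mathbf 1)[i]=1$. The two identities follow from the definitions of $m$ and $j$.

(ii) Fix $\epsilon\in(0,1)$. For each arc $e:i\to l$, put $r=\max\{r_e,\epsilon\}$ and $z=1/(e^r-1)$. Place a user $u$ in cell $i$ with $a_u=q_er$ and $w_{u,l}=(1-\epsilon)z$. Set $\nu_u$ and its other $k-2$ interference coefficients to $\epsilon z/(k-1)$. Then $z_u(\mathbf 1)=z$ and $a_u\phi(z)=q_e$, so $f(\mathbf 1)=\mathbf 1$. Apply the construction in (i) and let $\epsilon\to0$. ∎

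**Proposition 3.** For $k\ge2$, define
$$\kappa_k=\min_{r>0}\frac{1-j(r)^{1/k}}{1-m(r)^{1/k}}\in(0,1).$$
Every load mapping with $k$ cells and $\rho=\rho(M)<1$ satisfies
$$\kappa_k(1-\rho)\le1-c(f)\le1-\rho,\tag{9}$$
and $\kappa_k$ cannot be replaced by a larger constant.

*Proof.* The quotient defining $\kappa_k$ lies in $(0,1)$, and it tends to one as $r\to0$ and as $r\to\infty$. Hence the minimum exists. The second inequality in (9) is Fact 1. For the first, write $\kappa=\kappa_k$ and use the graph in Lemma 5(i).

*1) An inequality on cycles:* Consider a simple directed cycle of length $\ell\le k$. Let $s_e=-\ln m(r_e)$, and let $s$ be the average of these numbers over the cycle. By Lemma 4(i),
$$\frac1\ell\sum_eL(s_e)\le\frac{L(\ell s)}\ell\le\frac{L(ks)}k.$$
Choose $r$ with $m(r)=e^{-ks}$. Exponentiation and the definition of $\kappa$ give
$$\prod_ej(r_e)^{1/\ell}\le j(r)^{1/k}\le1-\kappa+\kappa\prod_em(r_e)^{1/\ell}.\tag{10}$$

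*2) From cycles to the spectral radius:* Let $\mu>\rho$, and choose $v\gg0$ with $Mv\le\mu v$. For $e:i\to l$, define
$$\sigma_e=\frac{m(r_e)v[l]}{v[i]},\qquad\pi_e=\frac{j(r_e)}{1-\kappa+\kappa\sigma_e}.$$
On a simple cycle we have $\prod_e\sigma_e=\prod_em(r_e)$, and Hölder's inequality gives
$$\prod_e(1-\kappa+\kappa\sigma_e)^{1/\ell}\ge1-\kappa+\kappa\prod_e\sigma_e^{1/\ell}.$$
Together with (10), this shows that $\prod_e\pi_e\le1$ on every simple cycle.

We now use a classical scaling device [13]. Let $y[i]\ge1$ be the largest product of the numbers $\pi_e$ along a walk starting at $i$, the empty walk included. The maximum exists because deleting a cycle from a walk does not decrease the product. For each arc $e:i\to l$, we have $\pi_ey[l]\le y[i]$. Summing over the arcs leaving $i$ yields
$$(Jy)[i]\le y[i]\sum_eq_e(1-\kappa+\kappa\sigma_e)\le(1-\kappa+\kappa\mu)\,y[i].$$
By Fact 3 and Remark 1, $c(f)\le1-\kappa+\kappa\mu$. Letting $\mu\downarrow\rho$ proves (9).

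*3) Optimality:* Take a directed ring through all $k$ vertices, with unit weights. Give one arc the mark $r$ that minimizes the quotient, and give all other arcs the mark zero. Then $Q_m=C_k(m(r))$ and $Q_j=C_k(j(r))$, whose spectral radii are $m(r)^{1/k}$ and $j(r)^{1/k}$. By Lemma 5(ii), there are networks for which $(1-c(f))/(1-\rho)$ approaches $\kappa_k$. ∎

The ring above has one particular spectral radius. To treat a prescribed value, let $c_k(\rho)$ be the supremum of $c(f)$ over load mappings with $k$ cells and $\rho(M)\le\rho$.

**Proposition 4.** As $k\to\infty$, uniformly for $\rho\in[2/k,1)$,
$$1-c_k(\rho)=(1+o(1))\,(1-\rho^2)\,\frac{\ln k}k.$$
Moreover, $\kappa_k\sim(\ln k)/k$.

*Proof.* *1) An interpolation inequality:* Suppose that $\gamma\in(0,1]$, $\psi\ge0$, and $j(r_e)\le\psi(r_e)^\gamma$ for every arc of a marked graph. Then
$$\rho(Q_j)\le\rho(Q_\psi)^\gamma.\tag{11}$$
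This is a case of Kingman's inequality [14]. To verify it, let $v\gg0$ satisfy $Q_\psi v\le\mu v$, and take powers of $v$ entrywise. Concavity of $t\mapsto t^\gamma$ and $Q_1\mathbf 1\le\mathbf 1$ give $Q_jv^\gamma\le\mu^\gamma v^\gamma$, so Fact 3 applies.

*2) A bound for all networks:* Consider a load mapping with $\rho(M)\le\rho<1$ and its graph from Lemma 5(i). Fix $R>0$, and set
$$\theta=m(R),\qquad\gamma=\gamma(R),\qquad\psi=\theta+(1-\theta)m\ge\max\{\theta,m\}.$$
For $r\le R$, Lemma 4(i) gives $j(r)\le m(r)^\gamma$. For $r\ge R$, we have $j(r)\le j(R)=\theta^\gamma$. Hence $j\le\psi^\gamma$, and (11) applies.

Define $\eta=\sqrt{\rho^2+(1-\rho^2)\theta^{2/k}}$, $b=\mathbf 1-M\mathbf 1\gg0$, and $y=(\eta I-M)^{-1}b\gg0$. Lemma 3 gives $\theta y\le\mathbf 1$. Since $Q_1\ge M$,
$$Q_\psi y=My+(Q_1-M)\theta y\le My+b=\eta y.$$
Thus $\rho(Q_\psi)\le\eta$, and $c(f)^2\le\eta^{2\gamma}\le1-\gamma(1-\eta^2)$. We conclude that, for all $\rho\in[0,1)$ and $R>0$,
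$$1-c(f)^2\ge\gamma(R)\big(1-m(R)^{2/k}\big)(1-\rho^2).\tag{12}$$
For $R=k/\ln k$, we have $\gamma(R)\sim(\ln k)/R$ and $1-m(R)^{2/k}\sim2R/k$. The coefficient of $1-\rho^2$ in (12) is therefore asymptotic to $2(\ln k)/k$.

*3) Rings of pairs:* Let $h=\lfloor k/2\rfloor$, $r=k\ln k$, and $\tau\in(0,1)$. Take vertices $i$ and $i'$ for $1\le i\le h$, with the following arcs:

- $i\to i'$, of weight $1$;
- $i'\to i$, of weight $\tau$;
- $i'\to i+1$ (modulo $h$), of weight $1-\tau$.

The arc $h'\to1$ has mark $r$, and all other marks are zero. If $k$ is odd, add a vertex with one outgoing arc of unit weight and no incoming arc, which does not change the spectral radii. By (8),
$$\rho(Q_m)^2=\tau+(1-\tau)m(r)^{1/h},\qquad\rho(Q_j)^2=\tau+(1-\tau)j(r)^{1/h}.$$

We have $m(r)^{1/h}\le m(r)^{2/k}\sim k^{-2}$. Hence, for large $k$ and every $\rho\in[2/k,1)$, we can choose $\tau$ so that $\rho(Q_m)$ is smaller than $\rho$ and arbitrarily close to it. Lemma 5(ii) then gives
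$$1-c_k(\rho)^2\le\frac{1-j(r)^{1/h}}{1-m(r)^{1/h}}\,(1-\rho^2).\tag{13}$$
The coefficient in (13) is also asymptotic to $2(\ln k)/k$.

*4) Conclusion:* By (13), $1+c_k(\rho)\to2$ uniformly. Dividing (12) and (13) by this quantity proves the first assertion.

Inequality (12) also implies that $1-c(f)\ge(1-o(1))(1-\rho(M))(\ln k)/k$ uniformly over all networks. The optimality of $\kappa_k$ therefore gives $\kappa_k\ge(1-o(1))(\ln k)/k$. The reverse bound follows by taking $r=k\ln k$ in the definition of $\kappa_k$. ∎

**Remark 2.** The slow networks above contain users with very high SINR, and this is unavoidable. If every user has SINR at most $\Gamma$ at the fixed point, then Lemma 4(i) and (11) with $\psi=m$ give
$$\rho(M)\le c(f)\le\rho(M)^{\gamma(R)},\qquad R=\ln(1+\Gamma),\tag{14}$$
for any number of cells. The power $\gamma(R)$ is optimal, as Lemma 5(ii) shows for a ring whose marks all equal $R$. In particular, $c(f)$ is close to $\rho(M)$ whenever all SINRs are low.

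## V. Numerical examples

The values below are evaluations of the preceding formulas, not simulations. The experiment in [1] has $k=25$ and $\rho\approx0.92$. Proposition 3, with $\kappa_{25}\approx0.168$, and the construction leading to (13), with $r=30$, give
$$0.978\le c_{25}(0.92)\le0.987.$$
Thus a network of this size and spectral radius can need almost four times as many iterations per digit of accuracy as $\rho$ suggests, and it never needs more than about six times as many, asymptotically in $n$.

For SINR limits of 0, 10, and 30 dB, the powers $\gamma(R)$ in (14) are approximately $0.89$, $0.68$, and $0.39$. With the limit of 10 dB, every network with $\rho=0.92$ has a convergence factor between $0.92$ and $0.946$, regardless of its size.

## VI. Summary and final remarks

The spectral radius that decides feasibility also limits how slow the fixed point iteration can be. For general PC mappings, the limit depends on the dimension and on one exponent, and we have identified it exactly at every iteration. For load estimation, $1/(1-\rho)$ predicts the time scale $1/(1-c)$ up to the factor $1/\kappa_k\sim k/\ln k$, which is the best possible for each $k$.

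Two points remain open. We have not determined $c_k(\rho)$ exactly for each pair $(k,\rho)$; we expect rings of pairs to be extremal for even $k$ under heavy load. We also have no universal exponent for power control with base station selection, where minima of affine mappings can produce the behavior in Example 1.

## Appendix: Known results

**Fact 3** ([15]). The spectral radius is continuous and monotone on nonnegative matrices. If $A\ge0$, $v\gg0$, and $Av\le\mu v$, then $\rho(A)\le\mu$, and the inequality is strict if $Av\ll\mu v$. Conversely, if $\mu>\rho(A)$, then $v=(\mu I-A)^{-1}\mathbf 1\gg0$ satisfies $Av\le\mu v$.

**Fact 4** ([16]). For a square matrix $A$,
$$[\operatorname{adj}(sI-A)]_{i,l}=\sum_PA(P)\det(sI-A_{\bar P}).$$
The sum is over the simple directed paths $P$ from $i$ to $l$, with only the trivial path if $i=l$. Here $A(P)$ is the product of the entries along $P$, and $A_{\bar P}$ is the principal submatrix on the vertices not in $P$. Empty products and empty determinants equal one.
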